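# Sharp Thresholds for the Impossibility of Distribution-Free Predictive Inference for Individual Treatment Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

An individual treatment effect (ITE) is never observed, which makes it hard to predict with a coverage guarantee. Tao, Zhou and Yang showed that a valid prediction set must contain each real number with probability at least $1-\alpha$, provided a covariate is continuous and the propensity score is an arbitrary function with no uniform overlap constant. We determine how far this impossibility extends. For atomless covariates and every overlap constant $c$, we compute exactly, at every sample size $n$, the largest probability with which a valid set can have finite length. For an arbitrary known covariate law $\mu$, asymptotic impossibility holds if and only if $nc\to0$ and $n^2\mu\{X\}\to0$ in probability. It also holds under a correctly specified logistic propensity score with $p\gg n$ Gaussian covariates and, in the minimax sense, with $K\gg n\log n$ covariate categories. Both thresholds are sharp in order. The matching procedures are valid in finite samples without any overlap assumption.

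## 1 Introduction

A decision about one person calls for a statement about that person's treatment effect. Conformal prediction supplies such statements when the propensity score is known or well estimated, or when the resulting weights can be bounded [2–4].

Tao, Zhou and Yang [1] proved that strong ignorability and overlap alone do not suffice. If a covariate is continuous, an asymptotically valid set excludes any given number with probability at most $\alpha+o(1)$. Their proof uses propensity scores that oscillate arbitrarily fast and come arbitrarily close to 0 and 1. It does not cover a uniform overlap constant or a model for the propensity score, and for discrete covariates they obtain only infinite expected length. Which of these restrictions actually remove the impossibility?

We answer this through the largest probability that a valid set has finite length. Reporting a bounded set with probability $\alpha$, and $\mathbb R$ otherwise, is always valid. The value $\alpha$ therefore means complete impossibility.

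| Knowledge besides the overlap constant $c$ | The value tends to $\alpha$ if $nc\to0$ and | It tends to 1 if $nc\to\infty$ or |
|---|---|---|
| The covariate law $\mu$ | $n^2\mu\{X\}\to0$ in probability | $n^2\mu\{X\}\to\infty$ in probability |
| Logistic propensity score on $\mathbb R^p$ | $p\gg n$ | $p\ll n$ |
| $K$ covariate categories | $K\gg n\log n$ | $K\ll n\log n$ |
| $(H,\beta)$-Hölder propensity score on $[0,1]^p$ | $H^{p/\beta}\gg n\log n$ | $H^{p/\beta}\ll n\log n$ |

The first row holds at each law whose true propensity score is bounded away from 0 and 1 by a fixed amount. The other rows concern the worst such law.

The proofs rest on an **exact reduction that removes the outcomes**, leaving a question about covariates and treatments alone. The lower bounds then **hide an almost deterministic treatment rule** in small cells, in a random direction, or in categories whose moments match those of a well-overlapped design. The upper bounds **certify overlap from the data** before reporting a bounded set.

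**Contributions.** First, we strengthen the main theorem of [1] to an exact finite-sample formula and a necessary and sufficient condition (Theorem 2.1). Second, we prove impossibility in parametric, discrete and smooth models (Theorems 2.2 and 2.3, Corollary 2.1). Third, we give matching procedures, and for discrete covariates we find the required sample size up to constants, jointly in $K$, $c$ and $\alpha$.

## 2 Main Results

### 2.1 Notations and Setup

The units $(X_i,Y_i(1),Y_i(0),T_i)$ are i.i.d., with covariates in a standard Borel space and binary treatments. We observe $(X_i,T_i,Y_i)_{i\le n}$, where $Y_i=Y_i(T_i)$. A new unit has covariate $X$ and effect $\Delta=Y(1)-Y(0)$. A prediction set $\widehat C(X)$ may use the data and an independent seed, and membership in it is jointly measurable. Length means Lebesgue measure. Every law below is strongly ignorable: $(Y(1),Y(0))\perp T\mid X$.

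A *design* $D=(\mu,e)$ is a law of $(X,T)$, with covariate law $\mu$ and propensity score $e$. Write $D(t\mid x)$ for its treatment probabilities, $\mu\{x\}$ for the mass at $x$, and $g=\min(e,1-e)$. The design has *overlap $c$* if $g\ge c$ almost surely.

A *model* $\mathcal D$ is a class of designs. A prediction set is *valid over* $\mathcal D$ if $\mathbb P_P\{\Delta\notin\widehat C(X)\}\le\alpha$ whenever the design of $P$ lies in $\mathcal D$. As in [1], outcome laws are unrestricted. Each of the following models consists of the designs with overlap $c$ and the stated property.

- $\mathcal D_{\rm fix}(\mu,c)$: the covariate law is $\mu$.
- $\mathcal D_{\rm logit}(p,c)$: $\mu$ has a density on $\mathbb R^p$ and $\operatorname{logit}e$ is affine.
- $\mathcal D_{\rm cat}(K,c)$: $X\in\{1,\dots,K\}$, where $K\ge2$.
- $\mathcal D_{\rm Hol}(H,c)$: $\mu$ has a density on $[0,1]^p$ and $|e(x)-e(x')|\le H\|x-x'\|_\infty^\beta$. Here $H\ge1$, while $p$ and $\beta\in(0,1]$ are fixed.

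Let $\alpha\in(0,1)$ and $0\le c\le\eta<1/2$. The analyst may assume overlap $c$, so $c=0$ means no overlap assumption. The fixed number $\eta$ describes the laws at which we want informative sets. Constants $C$ depend only on $\eta$, and $\alpha$ is fixed in limits. Define

$$
\Pi_n(P;\mathcal D)=\sup_{\widehat C}\mathbb P_P\{\operatorname{length}\widehat C(X)<\infty\},\qquad
\Pi_n^\eta(\mathcal D)=\sup_{\widehat C}\inf_{P}\mathbb P_P\{\operatorname{length}\widehat C(X)<\infty\}.
$$

The suprema run over sets valid over $\mathcal D$. The infimum runs over laws whose design lies in $\mathcal D$ and has overlap $\eta$. Both quantities are at least $\alpha$.

### 2.2 Sharp Impossibility Results under Overlap Assumptions

A *selection rule* is a measurable function $\phi\in[0,1]$ of $(X_i,T_i)_{i\le n}$ and $X$. Call it *safe* for $\mathcal D$ if

$$
\mathbb E_D\Big[\phi\,(w_0+w_1)(X)\prod_{i=1}^n\{1-w_{T_i}(X_i)\}\Big]\le\alpha \tag{1}
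$$

for all $D\in\mathcal D$ and all measurable $w_0,w_1\ge0$ with $w_0+w_1\le1$. One may read $w_t(x)$ as the chance that $Y(t)$ is extreme. Then (1) limits how often we report a bounded set when the new unit is extreme but no observed outcome is.

**Proposition 2.1 (Exact reduction).** For every model $\mathcal D$ and every law $P$,

$$
\Pi_n(P;\mathcal D)=\sup_{\widehat C\text{ valid}}\ \sup_{y\in\mathbb R}\mathbb P_P\{y\notin\widehat C(X)\}=\sup_{\phi\text{ safe}}\mathbb E_P\phi .
$$

Thus $\Pi_n$ is also the best possible bound on the exclusion probability studied in [1]. Our main theorem evaluates it.

**Theorem 2.1 (Sharp impossibility for any covariate law).** Let $P$ have covariate law $\mu$, and write $\Pi_n=\Pi_n(P;\mathcal D_{\rm fix}(\mu,c))$.

(i) For every $n$,
$$\Pi_n\le\alpha(1-c)^{-n}+\mathbb E\min\{1,n^2\mu\{X\}\}.$$

(ii) If $\mu$ is atomless and $P$ has overlap $c$, then $\Pi_n=\min\{1,\alpha/b_n(c)\}$, where
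$$
b_n(c)=\max_{0\le w\le1}w(1-cw)^n=\begin{cases}(1-c)^n,&(n+1)c\le1,\\[2pt] \dfrac{1}{(n+1)c}\Big(\dfrac n{n+1}\Big)^n,&(n+1)c>1.\end{cases}
$$
The value is unchanged if validity is required over all designs with overlap $c$.

Now let $P$, $\mu$ and $c$ vary with $n$, with $P$ having overlap $\eta$.

(iii) $\Pi_n\to\alpha$ if and only if $nc\to0$ and $n^2\mu\{X\}\to0$ in probability.

(iv) If $nc\to\infty$, then $\Pi_n\to1$. If $nc\to0$ and $\mathbb P(n^2\mu\{X\}>z)\to a$ for every $z>0$, then $\Pi_n\to\min\{1,\alpha+a\}$.

*Proof sketch.*

- *Hide extreme outcomes.* Make treatment nearly deterministic on a random fraction $w$ of small cells, and put an extreme outcome in the rare arm. It stays unseen with probability $(1-cw)^n$, which gives $b_n(c)$.
- *Control ties.* Only tied covariates can otherwise expose this construction. Atoms much lighter than $n^{-2}$ produce no ties.
- *Use ties for the converse.* Heavier atoms produce tied pairs, whose treatments carry evidence of overlap.

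**Example 2.1.** Take $\alpha=0.1$, $c=0.01$ and an atomless $\mu$. Then $\Pi_9\approx0.109$, $\Pi_{99}\approx0.270$, and $\Pi_n=1$ exactly when $n\ge368$.

The next result shows that oscillating propensity scores are not needed.

**Theorem 2.2 (Impossibility under a logistic model).** Let $p\ge2n+6$. Every law $P$ with nondegenerate Gaussian covariates satisfies

$$
\Pi_n(P;\mathcal D_{\rm logit}(p,c))\le\alpha(1-c)^{-n}+\sqrt{(n+2)/p}. \tag{2}
$$

In particular, $\Pi_n^\eta(\mathcal D_{\rm logit}(p,c))\to\alpha$ if $nc\to0$ and $p/n\to\infty$.

For a known uniform law on $K$ categories, Theorem 2.1 places the transition at $K\asymp n^2$. It comes much earlier if one procedure must work for all well-overlapped designs.

**Theorem 2.3 (Discrete covariates).**

(i) $\Pi_n^\eta(\mathcal D_{\rm cat}(K,c))$ tends to $\alpha$ if $nc\to0$ and $K/(n\log n)\to\infty$. It tends to 1 if $nc\to\infty$ or $K/(n\log n)\to0$.

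(ii) Let $\alpha\le1/8$, and let $n^*$ be the least $n$ with $\Pi_n^\eta(\mathcal D_{\rm cat}(K,c))\ge1/2$. With constants depending only on $\eta$,
$$
n^*\asymp\min\Big\{\frac1{c\alpha},\ \frac{K}{\alpha\log K},\ K+\frac1\alpha\Big\}.
$$

The three terms correspond to assuming overlap, certifying it for the population, and checking it in the new unit's own category.

**Corollary 2.1 (Smooth propensity scores).** Theorem 2.3(i) holds for $\mathcal D_{\rm Hol}(H,c)$, with $H^{p/\beta}$ in place of $K$.

### 2.3 A Positive Result without Overlap Assumptions

A possibly randomized statistic $Z$ of $(X_i,T_i)_{i\le n}$ is a *certificate with error $\sigma$* for $\mathcal D$ if

$$
\mathbb E_D\big(\mu(g<\eta/4)-Z\big)_+\le\sigma\quad\text{for all }D\in\mathcal D,
$$

and $\mathbb E_DZ_+\le\sigma$ for those $D\in\mathcal D$ with overlap $\eta$.

> **Algorithm 1: Certify-and-calibrate prediction set**
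>
> 1. Compute a certificate $Z$.
> 2. Set $k=\lfloor\alpha\eta(n+1)/8\rfloor$, and let $R$ be the $k$th largest of $|Y_1|,\dots,|Y_n|$.
> 3. Output $[-2R,2R]$ if $Z\le\alpha/4$, and $\mathbb R$ otherwise.

**Theorem 2.4.** If $\sigma\le\alpha/4$ and $k\ge1$, Algorithm 1 is valid over $\mathcal D$. Under every design in $\mathcal D$ with overlap $\eta$, its output is bounded with probability at least $1-4\sigma/\alpha$. Certificates exist with

(i) $\sigma=C\sqrt{p/n}$ for $\mathcal D_{\rm logit}(p,0)$;

(ii) $\sigma=CK/(n\log K)$ for $\mathcal D_{\rm cat}(K,0)$;

(iii) the error in (ii), with $K=\lceil(4H/\eta)^{1/\beta}\rceil^p$, for $\mathcal D_{\rm Hol}(H,0)$.

Part (i) gives $\Pi_n^\eta(\mathcal D_{\rm logit}(p,c))\to1$ when $p/n\to0$, so the order of the threshold in Theorem 2.2 is sharp. The radius $R$ is an empirical quantile whose level converges to $1-\alpha\eta/8$. Boundedness is therefore not achieved by letting the interval grow with $n$.

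## 3 Reviewing Some Previous Results

### 3.1 Tao, Zhou and Yang (2026): impossibility under strong overlap

The class in [1] contains $\mathcal D_{\rm fix}(\mu,n^{-2})$ whenever $\mu$ has an absolutely continuous coordinate. Theorem 2.1(i), applied at level $\alpha+o(1)$, therefore recovers their main theorem. It also makes their bound uniform in $y$ and shows that the length is infinite with probability at least $1-\alpha-o(1)$. Our random cells, and the completion of outcomes so that $\Delta=y$, adapt their proof.

They also prove infinite expected length for arbitrary covariates. Theorem 2.1(iv) separates this from complete impossibility. For a fixed $\mu$ whose atoms have total mass $a$, the limit of $\Pi_n$ is $\min\{1,\alpha+a\}$ when $nc\to0$. For a fixed discrete law, the infinite expectation can thus come from an event of vanishing probability.

### 3.2 Conformal methods with estimated propensity scores

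The approximate guarantees of Lei and Candès [2] assume accurate nuisance estimates. Correct specification cannot replace that assumption, for their method or any other.

**Corollary 3.1.** Let $p\ge2n+6$. If a procedure has finite length with probability $q$ at some law with nondegenerate Gaussian covariates, then its worst-case miscoverage over $\mathcal D_{\rm logit}(p,c)$ is at least $(1-c)^n\{q-\sqrt{(n+2)/p}\}$.

This follows from (2) by letting $\alpha$ decrease to the worst-case miscoverage. On the positive side, our calibration step is a simple form of the robust conformal inference of Jin, Ren and Candès [4], with the bound on the weights certified from the data.

### 3.3 Related hardness results

Earlier negative results concern unknown propensity scores [5], conditional independence testing [6], and prediction under unrestricted covariate shift [7, 8]. Zhang and Richardson [9] study the separate limits caused by the unknown coupling of the potential outcomes.

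The scale $n^2$ and the use of tied pairs appear in Lee and Barber's work on regression [10]; see also [11]. The scale $n\log n$, moment matching and polynomial estimators come from the estimation of discrete functionals [12–14]. Zeng et al. [15] and Tan and Syrgkanis [16] used them for the average treatment effect under assumed overlap. We apply these tools to distinguish well-overlapped treatment from almost entirely deterministic treatment. Theorem 2.2 uses the standard second-moment method and is related in spirit to lower bounds for testing halfspaces [17].

## 4 Conclusions

Whether valid ITE prediction sets can be bounded depends only on the law of the covariates and treatment, and on what is assumed about that law. In the models studied here, they can be bounded when enough overlap is assumed or can be certified. When neither is the case, no procedure improves asymptotically on a coin flip. The thresholds in Theorems 2.2 and 2.3 are sharp in order only, and we do not claim that Algorithm 1 has optimal length.

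## A Proof of Main Theorems

Section A.1 proves the reduction and two lemmas. Sections A.2 and A.3 prove Theorems 2.1 and 2.2. Section A.4 proves Theorem 2.4, which Section A.5 uses for Theorem 2.3 and Corollary 2.1.

### A.1 Technical Lemmas

**Proof of Proposition 2.1.** Let $\widehat C$ be valid, and let $G(x)$ be the conditional law of the potential outcomes under $P$. Generate outcomes from $G$. Let $\phi_y$ and $\phi_\infty$ be the probabilities, given $(X_i,T_i)_{i\le n}$ and $X$, that $\widehat C(X)$ excludes $y$ and that it has finite length, respectively.

Fix $D,w_0,w_1$ as in (1), and draw $(X,T)\sim D$. Given $X$, and independently of $T$ and of each other, draw $(W_1,W_0)\sim G(X)$ and a label $J\in\{0,1,*\}$ with $\mathbb P(J=t\mid X)=w_t(X)$ for $t=0,1$. Set

$$
(Y(1),Y(0))=\begin{cases}(W_1,W_1-y),&J=0,\\ (W_0+y,W_0),&J=1,\\ (W_1,W_0),&J=*.\end{cases}
$$

This law is strongly ignorable with design $D$. If $J_i\ne T_i$ for all $i\le n$, the observed outcomes are those generated by $G$. If also the new unit has $J\neq*$, then $\Delta=y$. The left side of (1) for $\phi_y$ is therefore at most the miscoverage probability, so $\phi_y$ is safe.

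Every Borel set $F\subset\mathbb R$ satisfies
$$\mathbf 1\{\operatorname{length}F<\infty\}\le\liminf_{j\to\infty}\frac1j\int_0^j\mathbf 1\{y\notin F\}\,dy.$$
By Fubini and Fatou, $\phi_\infty$ is safe too.

Conversely, let $\phi$ be safe and $B>0$. If $\max_i|Y_i|\le B$, output $[-2B,2B]$ with probability $\phi$. In all other cases output $\mathbb R$. For a law with design $D\in\mathcal D$, put $v_t(x)=\mathbb P(|Y(t)|>B\mid X=x)$. By ignorability, the miscoverage probability is at most

$$
\mathbb E_D\Big[\phi\,\min\{1,(v_0+v_1)(X)\}\prod_i\{1-v_{T_i}(X_i)\}\Big].
$$

Apply (1) with $w_t=v_t/\max\{1,v_0+v_1\}\le v_t$ to see that this is at most $\alpha$. Under $P$, the probability that the set is bounded, and hence excludes $3B$, tends to $\mathbb E_P\phi$ as $B\to\infty$. ∎

The rule $\phi_\infty$ depends on $G$ but not on the design. Holding $G$ fixed gives

$$
\Pi_n^\eta(\mathcal D)\le\sup_{\phi\text{ safe}}\ \inf\{\mathbb E_D\phi: D\in\mathcal D\text{ has overlap }\eta\}. \tag{3}
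$$

**Lemma A.1.** Let $D=(\mu,e)\in\mathcal D$. Suppose $e\le c'$ on $A_0$ and $e\ge1-c'$ on a disjoint set $A_1$. Let $D^\circ$ be obtained by setting $e=t$ on $A_t$. Put $A=A_0\cup A_1$ and $N_A=\#\{i\le n:X_i\in A\}$. Every safe rule satisfies
$$\mathbb E_{D^\circ}[\phi\,\mathbf 1_A(X)(1-c')^{N_A}]\le\alpha.$$

*Proof.* Take $w_t=\mathbf 1_{A_{1-t}}$ in (1), and use $(1-w_t(x))D(t\mid x)\ge(1-c')^{\mathbf 1_A(x)}D^\circ(t\mid x)$. ∎

**Lemma A.2.** Let $\phi$ be any selection rule and $R$ the $k$th largest $|Y_i|$. Output $[-2R,2R]$ with probability $\phi$, and $\mathbb R$ otherwise. For every law and every $\gamma>0$, the miscoverage probability is at most
$$\mathbb E\big[\phi\,(1-g(X)/\gamma)_+\big]+\frac{k}{\gamma(n+1)}.$$

*Proof.* Miscoverage requires the new unit to have $Y^*:=\max_t|Y(t)|>R$. Given its covariate and potential outcomes, its own treatment would reveal the maximizing outcome with probability at least $g(X)$. Exchangeability of the observed outcomes gives

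$$
\mathbb E[g(X)\mathbf 1\{Y^*>R\}]\le\mathbb P(|Y_{n+1}|>R)\le\frac k{n+1}. \tag{4}
$$

Now multiply $1\le(1-g/\gamma)_++g/\gamma$ by $\phi\mathbf 1\{Y^*>R\}$ and take expectations. ∎

Taking $\phi=1$, $k=1$ and $\gamma=c$ shows that

$$
\text{an always bounded set is valid under overlap }c\text{ once }(n+1)c\alpha\ge1. \tag{5}
$$

This proves every claim about $nc\to\infty$.

### A.2 Proof of Theorem 2.1

**Step 1: Random cells.** Let $\phi$ be safe, $\delta>0$ and $A=\{x:\mu\{x\}\le n^{-2}\}$. Partition $A$ into its atoms and further cells of mass at most $\delta$. The squared cell masses sum to at most $\mathbb E[\mu\{X\}\mathbf 1_A(X)]+\delta$.

Independently for each cell, draw $\upsilon\sim\mathrm{Unif}(0,1)$ and, independently of $\upsilon$, declare the cell active with probability $w$. Put a point $x$ of an active cell in $A_1$ if $\upsilon<e_P(x)$, and in $A_0$ otherwise. Define $D=(\mu,e)$ by $e=c$ on $A_0$, $e=1-c$ on $A_1$, and $e=e_P$ clipped to $[c,1-c]$ elsewhere. We apply (1) with $w_t=\mathbf 1_{A_{1-t}}$ and average over the cells.

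**Step 2: Part (i).** Take $w=1$, so that $w_0+w_1=\mathbf 1_A$. The average of $(1-w_t(x))D(t\mid x)$ equals $(1-c)P(t\mid x)$ on $A$. Off $A$ this factor is deterministic and at least $(1-c)P(t\mid x)$. On the event $E$ that no two training covariates share a cell, the factors are independent. Hence
$$(1-c)^n\,\mathbb E_P[\phi\mathbf 1_A(X)\mathbf 1_E]\le\alpha.$$
A union bound gives
$$\mathbb E_P\phi\le\alpha(1-c)^{-n}+\mu(A^c)+n^2\mathbb E[\mu\{X\}\mathbf 1_A(X)]+n^2\delta.$$
Let $\delta\downarrow0$.

**Step 3: Part (ii).** Now $A$ is the whole space and clipping has no effect. Each training factor averages to $(1-cw)P(t\mid x)$, and $(w_0+w_1)(X)$ averages to $w$. These factors are independent when all $n+1$ covariates lie in distinct cells. Thus
$$w(1-cw)^n\{\mathbb E_P\phi-(n+1)^2\delta\}\le\alpha.$$
Let $\delta\downarrow0$ and maximize over $w$.

Conversely, take any design with overlap $c$ and any $w_0,w_1$ as in (1). If $w=\mathbb E(w_0+w_1)(X)$, then $\mathbb Ew_T(X)\ge cw$. The constant rule $\min\{1,\alpha/b_n(c)\}$ is therefore safe for the class of all such designs.

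**Step 4: Tied pairs.** For a finite set $S$ of atoms and a function $h(x,t,t')$, symmetric in $t,t'$ with $|h|\le2$, let

$$
V=\binom n2^{-1}\sum_{i<j}\frac{\mathbf 1\{X_i=X_j\in S\}}{\mu\{X_i\}}\,h(X_i,T_i,T_j).
$$

Under any design with covariate law $\mu$, the kernel has second moment at most $4|S|$. Its conditional mean given one unit is at most 2 in absolute value. The variance formula for U-statistics gives, for $n\ge2$,

$$
\operatorname{Var}V\le16/n+16|S|/n^2. \tag{6}
$$

**Step 5: Part (iii).** Sufficiency follows from (i). If $nc\ge\lambda>0$ along a subsequence, then $b_n(c)\le\max_{0\le w\le1}w\exp(-\lambda w)<1$. The constant rule of Step 3 then keeps $\Pi_n$ away from $\alpha$.

Suppose instead that $n^2\mu\{X\}$ does not tend to 0 in probability. For some $\delta>0$, along a subsequence, the set $S=\{x:\mu\{x\}\ge\delta/n^2\}$ has mass at least $\delta$. Also $|S|\le n^2/\delta$.

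Take $h=2\cdot\mathbf 1\{t\ne t'\}$. Then $V\ge0$ and
$$\mathbb E_DV=\mathbb E[4e(1-e)\mathbf 1_S]\le v:=\mathbb E[4e(1-e)]\le1.$$
For large $n$, put $\alpha_n=\alpha-4/(n+1)$, $\kappa=\min\{\eta\delta,1-\alpha\}$ and $\phi=\alpha_n(1+\min\{V,\kappa\})\in[0,1]$. This rule does not depend on $X$, and $(1-4g)_+\le1-4e(1-e)$. Lemma A.2 with $k=1$ and $\gamma=1/4$ bounds the miscoverage by
$$\alpha_n(1+v)(1-v)+4/(n+1)\le\alpha.$$

Under $P$ we have $\mathbb EV\ge2\eta\delta$, and (6) gives $\mathbb EV^2\le17+16/\delta$. By the Paley–Zygmund inequality, $\mathbb P(V\ge\eta\delta)$ is bounded away from zero. Hence $\liminf\mathbb E_P\phi>\alpha$ along the subsequence.

**Step 6: Part (iv).** The upper bound follows from (i), because
$$\mathbb E\min\{1,n^2\mu\{X\}\}=\int_0^1\mathbb P(n^2\mu\{X\}>z)\,dz\to a.$$

For the lower bound, choose $z_n\to\infty$ so slowly that $S=\{x:n^2\mu\{x\}>z_n\}$ has mass tending to $a$. Take $h=(t-e_P(x))(t'-e_P(x))$. Then
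$$\mathbb E_DV=d:=\mathbb E[(e-e_P)^2\mathbf 1_S],\qquad\operatorname{Var}V\le\sigma_n^2:=16/n+16/z_n.$$

Let $F=\{V\le\sqrt{\sigma_n}\}$. Under $P$ we have $d=0$, so $\mathbb P_P(F)\to1$. Under any $D$ in the model, $d\mathbf 1_F\le\sqrt{\sigma_n}+|V-d|$ and $\mu(S\cap\{g<\eta/2\})\le4d/\eta^2$. Set

$$
\epsilon_n=\frac{4(\sqrt{\sigma_n}+\sigma_n)}{\eta^2}+\frac2{\eta(n+1)},\qquad
\phi=\mathbf 1_F\mathbf 1_S(X)+\min\Big\{1,\frac{\alpha-\epsilon_n}{\mu(S^c)}\Big\}\mathbf 1_{S^c}(X),
$$

omitting the last term if $\mu(S^c)=0$. For large $n$, Lemma A.2 with $k=1$ and $\gamma=\eta/2$ gives a valid set. Finally, $\mathbb E_P\phi\to a+\min\{1-a,\alpha\}$. ∎

### A.3 Proof of Theorem 2.2

Let $\phi$ be safe. The model is affinely invariant, so assume $X\sim N(0,I_p)$. Assume also $c>0$; the case $c=0$ follows by letting $c\downarrow0$. Finally, we may take $e_P$ to be Lipschitz. Indeed, such propensity scores are dense in $L^1(\mu)$ among all propensity scores, and $\mathbb E_P\phi$ is $L^1$-continuous in $e_P$.

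**Step 1: Two thin slabs.** Fix $c'\in(c,1/2)$ and $\epsilon>0$. Put
$$\kappa=\frac{\operatorname{logit}(1-c')}{\operatorname{logit}(1-c)},\qquad I_1=[\kappa\epsilon,\epsilon],\qquad I_0=-I_1.$$
Let $\omega$ be the standard normal measure of $I_1$. For a unit vector $\theta$, define
$$\ell_\theta(x,t)=\mathbf 1\{\theta^\top x\in I_t\}/\omega,\qquad z_\theta=\mathbb E_P\ell_\theta=\sum_t\mathbb E[P(t\mid X)\mid\theta^\top X\in I_t].$$
The part of $X$ orthogonal to $\theta$ is independent of $\theta^\top X$, and $e_P$ is Lipschitz. Hence $z_\theta=1+O(\epsilon)$ uniformly in $\theta$.

The design with density $\ell_\theta/z_\theta$ relative to that of $P$ assigns treatment $t$ on the slab $A_t=\{\theta^\top x\in I_t\}$. Keep its covariate law, and use instead
$$\operatorname{logit}e(x)=\operatorname{logit}(1-c)\,\theta^\top x/\epsilon.$$
This design belongs to $\mathcal D_{\rm logit}(p,c)$, with $e\le c'$ on $A_0$ and $e\ge1-c'$ on $A_1$.

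Apply Lemma A.1 and average over a uniform $\theta$. With the new unit indexed by $n+1$ and $\bar\ell=\mathbb E_\theta\prod_{i\le n+1}\ell_\theta(X_i,T_i)$, we get, as $\epsilon\downarrow0$,

$$
\mathbb E_P[\phi\bar\ell]\le\alpha(1-c')^{-n}+o(1),\qquad\mathbb E_P\bar\ell\to1. \tag{7}
$$

**Step 2: The second moment.** Let $\theta'$ be an independent copy of $\theta$, and put $\rho=\theta^\top\theta'$. Then $\mathbb E_P\bar\ell^2=\mathbb E_{\theta,\theta'}(\mathbb E_P\ell_\theta\ell_{\theta'})^{n+1}$. With $E_t=\{\theta^\top X\in I_t,\ \theta'^\top X\in I_t\}$,
$$\mathbb E_P\ell_\theta\ell_{\theta'}=\frac{\mathbb P(E_1)}{\omega^2}\sum_t\mathbb E[P(t\mid X)\mid E_t].$$

Bounding the normal densities gives $\mathbb P(E_1)/\omega^2\le\exp(\epsilon^2)(1-\rho^2)^{-1/2}$. The sum is at most 2. It tends to 1 when $|\rho|<1$, by the argument for $z_\theta$ applied to the plane spanned by $\theta$ and $\theta'$.

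Since $\rho^2\sim\mathrm{Beta}(\frac12,\frac{p-1}2)$, the reverse Fatou lemma yields

$$
\limsup_{\epsilon\downarrow0}\mathbb E_P\bar\ell^2\le\mathbb E(1-\rho^2)^{-\frac{n+1}2}
=\frac{\Gamma(\frac p2)\,\Gamma(\frac{p-n-2}2)}{\Gamma(\frac{p-1}2)\,\Gamma(\frac{p-n-1}2)}
\le\sqrt{\frac{p-1}{p-n-3}}\le1+\frac{n+2}p.
$$

Here we used $p\ge2n+6$ and $\sqrt{x-1/2}\le\Gamma(x+\frac12)/\Gamma(x)\le\sqrt x$, which follows from log-convexity.

Combine this with (7) and $\mathbb E_P\phi\le\mathbb E_P[\phi\bar\ell]+\|\bar\ell-1\|_2$. Letting $\epsilon\downarrow0$ and then $c'\downarrow c$ proves (2). The minimax statement follows by taking $e_P\equiv1/2$. ∎

### A.4 Proof of Theorem 2.4

Put $b=\mu(g<\eta/4)$. Then $b\mathbf 1\{Z\le\alpha/4\}\le\alpha/4+(b-Z)_+$. Lemma A.2 with $\gamma=\eta/4$ bounds the miscoverage by $\alpha/4+\sigma+\alpha/2\le\alpha$. Under overlap $\eta$, Markov's inequality gives $\mathbb P(Z>\alpha/4)\le4\sigma/\alpha$.

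It remains to construct the certificates. In (i) and (ii) we control the larger mass $\mu(g<\eta/2)$.

**Part (i).** Let $W$ range over sets $\{x:\theta_0+\theta^\top x<0\}$, and define
$$Z=\frac4\eta\sup_{W,t}\frac1n\sum_i\mathbf 1_W(X_i)\big(\eta-\mathbf 1\{T_i=t\}\big).$$
Let $z$ be its population version. Under a logistic design, each set $\{x:D(t\mid x)<\eta/2\}$ is such a $W$, so $z\ge\mu(g<\eta/2)$. Under overlap $\eta$ we have $z\le0$.

For a class of VC dimension $d$, the expected uniform deviation of empirical probabilities is at most an absolute constant times $\sqrt{d/n}$ [19, Theorem 8.3.23]. Halfspaces have $d=p+1$, so $\mathbb E|Z-z|\le C\sqrt{p/n}$.

**Part (ii), Step 1: A polynomial.** Fix a smooth $\psi:[0,1]\to[0,1]$ that vanishes on $[\eta,1-\eta]$ and equals 1 outside $[\eta/2,1-\eta/2]$. Put $h(a,b)=(a+b)\psi(a/(a+b))$, with $h(0,0)=0$.

The function $h(u^2,v^2)$ is homogeneous of degree two and smooth away from the origin, so its gradient is Lipschitz. The same holds for $F(u,v)=h(\sin^2\frac u2,\sin^2\frac v2)$, which is even and $2\pi$-periodic in each variable and bounded by 2.

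For each $L\ge1$, Jackson's kernel provides an even probability density on $[-\pi,\pi]$ that is a trigonometric polynomial of degree at most $L$ and has second moment $O(L^{-2})$ [18]. Convolve $F$ with it in each variable. The linear Taylor terms cancel, so the error is at most $C/L^2$. The result has the form $\sum_{j,k\le L}\lambda_{jk}\cos ju\cos kv$ with $|\lambda_{jk}|\le8$.

For $a=\sin^2\frac u2$ we have $\cos ju=\mathsf T_j(1-2a)$, where $\mathsf T_j$ is the Chebyshev polynomial. Its coefficients in $a$ alternate in sign, so their absolute sum is $\mathsf T_j(3)\le6^j$. Rescaling by any $M>0$ gives a polynomial

$$
q(a,b)=M\sum_{i,j\le L}q_{ij}\frac{a^ib^j}{M^{i+j}},\qquad\sum|q_{ij}|\le12\cdot36^L,\qquad\sup_{[0,M]^2}|q-h|\le\frac{CM}{L^2}.
$$

Choose $L=\lceil(\log K)/24\rceil$ and $M=64\eta^{-2}\lceil\log K\rceil\ge256L$. The error is then at most $C/\log K$.

**Step 2: The statistic.** Take two independent samples, each of $\mathrm{Poisson}(m)$ size, where $m=n/4$. If together they need more than $n$ units, set $Z=1$. This has probability at most $2/n$ and adds at most $2/n$ to either error. We may therefore analyze unrestricted Poisson samples.

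For a category $x$, put $a=m\mu\{x\}e(x)$, $b=m\mu\{x\}(1-e(x))$ and $s=a+b$. Let $(N_1,N_0)$ and $(N_1',N_0')$ be its treated and control counts in the two samples, and let $N=N_0+N_1$. Call $x$ *light* if $N\le M/2$ and *heavy* otherwise. Call it *balanced* if $\min(N_0,N_1)\ge3\eta N/4$.

Let $\widehat q$ be the unbiased estimator of $q(a,b)$ obtained by replacing $a^ib^j$ with the product of falling factorials $(N_1')_i(N_0')_j$. Define

$$
Z=\frac1m\sum_xZ_x,\qquad Z_x=\widehat q\,\mathbf 1\{\text{light}\}+2N\,\mathbf 1\{\text{heavy, unbalanced}\}.
$$

Write $Z_x=\xi_x+\zeta_x+Z_x'$, where $\xi_x=(\widehat q-q)\mathbf 1\{\text{light}\}$ and $\zeta_x=(q-h)\mathbf 1\{\text{light}\}$. Then $Z_x'\ge0$, and the $\xi_x$ are independent and centered.

**Step 3: Noise and bias.** The Poisson identity
$$\mathbb E(N_1')_i^2=\sum_r\binom ir^2r!\,a^{2i-r}\le(a+i)^{2i}$$
gives $\|\widehat q\|_2\le12M\,36^L(1+s/M)^{2L}\le12M\exp(4L+2Ls/M)$.

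- If $s\le M$, then $\mathbb E\xi_x^2\le CM^2K^{1/2}$ and $|\zeta_x|\le C/\log K$.
- If $s>M$, then $\|\widehat q\|_2\le12s\exp(s/32)$ and $\mathbb P(\text{light})\le\exp(-s/8)$. Hence $\mathbb E\xi_x^2\le C$ and $\mathbb E|\zeta_x|\le13s\exp(-3s/32)\le C/K$.

Together these give
$$\mathbb E\Big|\sum_x(\xi_x+\zeta_x)\Big|\le CK^{3/4}\log K+CK/\log K\le CK/\log K.$$

**Step 4: The main term.** If $g(x)\ge\eta$, then $h=0$, and Hoeffding's inequality given $N$ yields
$$\mathbb EZ_x'\le\mathbb E\big[4N\exp(-\eta^2N/8)\mathbf 1\{N>M/2\}\big]\le C/K.$$
If $g(x)<\eta/2$, then $h=s$ and
$$(s-Z_x')_+\le s\mathbf 1\{M/2<N<s/2\}+2N\mathbf 1\{\text{heavy, balanced}\}.$$
The first term has mean at most $s\exp(-s/8)\mathbf 1\{s>M\}\le C/K$. The second has mean at most $C/K$, again by Hoeffding's inequality. Summing over categories and dividing by $m$ proves both certificate conditions.

**Part (iii).** Split $[0,1]^p$ into $K$ equal cubes. On each, $e$ varies by at most $\eta/4$. Apply (ii) to the index of the cube. A cube containing a point with $g<\eta/4$ has average propensity outside $[\eta/2,1-\eta/2]$, and averaging preserves overlap $\eta$. ∎

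### A.5 Proof of Theorem 2.3 and Corollary 2.1

We use two classical inequalities for a polynomial $f$ of degree at most $d$ [18]. On an interval of length $M$, Markov's inequality states that $\|f'\|_\infty\le(2d^2/M)\|f\|_\infty$. If $|f|\le1$ on $[-1,1]$, Chebyshev's bound states that $|f(z)|\le(2|z|)^d$ for real $|z|\ge1$.

Put $B=2/(1-2\eta)$ and $C_0=16B^2$.

**Lemma A.3.** Let $L\ge1$ be an integer, let $\epsilon,M>0$, and suppose $\tau:=C_0\epsilon L^2/M\le1$. There are measures $\rho_+,\rho_-$ on $\mathcal R=[\epsilon,M]\times[\eta,1-\eta]$, of equal mass $r\le\tau/2$, such that

$$
\nu_0=\delta_{(\epsilon,1/2)}+\rho_+,\qquad\nu_1=\tfrac12\delta_{(\epsilon,0)}+\tfrac12\delta_{(\epsilon,1)}+\rho_-
$$

give the same integral to $s^ke^i$ for all $0\le k\le L$ and $0\le i\le k+1$.

*Proof.* Let $f(s,e)=\sum_{k=0}^Ls^kf_k(e)$ with $\deg f_k\le k+1$, and suppose $|f|\le1$ on $\mathcal R$. Fix $e\in[\eta,1-\eta]$ and let $\|f\|$ be the supremum over $s\in[0,M]$.

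Markov's inequality gives $\|f\|\le1+(2\epsilon L^2/M)\|f\|$, so $\|f\|\le2$. Iterating it gives $|f_k(e)|\le2(2L^2/M)^k$. Chebyshev's bound extends this to $|f_k|\le2B(2BL^2/M)^k$ on $[0,1]$.

The functional $\Lambda f=\frac12f(\epsilon,0)+\frac12f(\epsilon,1)-f(\epsilon,\frac12)$ annihilates the affine function $f_0$. Therefore
$$|\Lambda f|\le4B\sum_{k\ge1}(2B\epsilon L^2/M)^k\le\tau.$$
By the Hahn–Banach and Riesz theorems, $\Lambda$ is represented on these polynomials by a signed measure $\rho_+-\rho_-$ on $\mathcal R$ of total variation norm at most $\tau$. The masses agree because $\Lambda1=0$. ∎

**Lemma A.4.** Let $w\in(0,1]$, $m\ge2(n+1)$ and $L=\lceil2\log K\rceil$. Suppose $\tau:=32C_0wmL/K\le1/4$. Then

$$
\Pi_n^\eta(\mathcal D_{\rm cat}(K,c))\le\frac{\alpha}{w(1-2\tau)}+cwm+2\tau+\frac{4m}K+\frac8m+\frac{33C_0L^2}K. \tag{8}
$$

*Proof.* **Step 1: Two priors.** Put $\bar s=2m/K$, $\epsilon=w\bar s$ and $M=L/16$. The value of $\tau$ then agrees with Lemma A.3. For $j=0,1$, let the probability measure $\pi_j$ be

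$$
\tfrac12\delta_{(\bar s-\epsilon,\,1/2)}+\frac{\epsilon}{2(1+r)s}\,\nu_j(ds,de),
$$

with the remaining mass placed at $(0,1/2)$.

Draw $(s_x,e_x)\sim\pi_j$ independently for the $K$ categories. Give category $x$ independent Poisson numbers of treated and control units, with means $s_xe_x$ and $s_x(1-e_x)$. Put all $N$ units in random order, and write $\mathbb P_j$ for the resulting law. Given the parameters and $N\geq1$, the units are i.i.d. from the design with $\mu\{x\}\propto s_x$ and propensity $e_x$. Under $\pi_0$ this design has overlap $\eta$.

Under either prior, $\mathbb Es=m/K$ and
$$\mathbb Es^2\le\tfrac12\{(\bar s-\epsilon)^2+\epsilon^2+\epsilon Mr\}\le C_0L^2\bar s^2.$$
Thus $\mathbb EN=m$ and $\operatorname{Var}N\le m+4C_0L^2m^2/K$, so

$$
\mathbb P_j(N<m/2)\le4/m+16C_0L^2/K. \tag{9}
$$

**Step 2: The samples are close in law.** The signed measure $\pi_1-\pi_0$ is supported on $s\le M$ and has total variation norm at most 1. By Lemma A.3 it annihilates all polynomials of degree at most $L$ in $a=se$ and $b=s(1-e)$.

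Expand $\exp(-s)$ in the Poisson probabilities $\exp(-s)a^ib^l/(i!\,l!)$. Summed over $i$ and $l$, the terms of degree $d$ have absolute sum $(2s)^d/d!$. The two laws of a category's counts therefore differ in $\ell_1$ by at most
$$\sum_{d>L}\frac{(2M)^d}{d!}\le\sum_{d>L}\exp(-d)\le K^{-2}.$$
Hence the ordered samples differ in total variation by at most $1/K$.

Let $\phi$ be safe. Apply it to the first $n$ units, with unit $n+1$ as the new unit, and set it to zero if $N\le n$. Then

$$
\inf_{D\text{ with overlap }\eta}\mathbb E_D\phi\le\mathbb E_1\phi+1/K+\mathbb P_0(N<m/2). \tag{10}
$$

**Step 3: The new unit is usually alone.** Let $F$ be the event that $N\ge n+1$ and unit $n+1$ is the only unit in its category. For each category, the expected number of units that are not alone is
$$\mathbb E[s(1-\exp(-s))]\le\tfrac12\{(\bar s-\epsilon)^2+\epsilon^2+\epsilon r\}\le\tfrac12\bar s(\bar s+\tau).$$
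Unit $n+1$ is uniformly chosen among the $N$ units, so

$$
\mathbb P_1(F^c)\le\mathbb P_1(N<m/2)+2(\bar s+\tau). \tag{11}
$$

**Step 4: Applying safety.** Let $A_t=\{x:e_x=t\}$ and $A=A_0\cup A_1$. Replacing $e_x$ by $c$ on $A_0$ and by $1-c$ on $A_1$ gives a design in the model. Lemma A.1, applied given the parameters and $N$, yields
$$\mathbb E_1[\phi\,\mathbf 1_A(X)(1-c)^{N_A}]\le\alpha.$$

Given the sample, the category parameters are independent. A category with a single treated unit has likelihood $se\exp(-s)$. Its posterior probability of belonging to $A$ is at least

$$
\frac{\epsilon\exp(-\epsilon)/\{4(1+r)\}}{\mathbb E_{\pi_1}[se]}\ge\frac{w\exp(-\epsilon)}{1+2r}\ge w(1-2\tau),
$$

because $\mathbb E_{\pi_1}[se]\le\bar s(1+2r)/\{4(1+r)\}$ and $\epsilon\le\tau$. The same bound holds for a single control unit.

On $F$, given the sample, $N_A$ depends only on the parameters of the other categories. Moreover, $(1-c)^{N_A}\ge1-cN_A$ and $\mathbb E_1N_A\le K\epsilon/2=wm$. It follows that
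$$\alpha\ge w(1-2\tau)\{\mathbb E_1\phi-\mathbb P_1(F^c)-cwm\}.$$
Combining this with (3) and (9)–(11) proves (8). ∎

**Proof of Theorem 2.3(i).** If $K/(n\log n)\to\infty$, then $n\log K/K\to0$. When also $nc\to0$, (8) with $w=1$ and $m=2(n+1)$ gives the limit $\alpha$. If $K/(n\log n)\to0$, then $K/(n\log K)\to0$ and Theorem 2.4 gives the limit 1. The case $nc\to\infty$ is (5). ∎

**Proof of Theorem 2.3(ii).** *Lower bound.* Suppose first that
$$1\le n\le\kappa\min\{1/(c\alpha),\ K/(\alpha\log K),\ K\}.$$
Use (8) with $w=8\alpha$ and $m=200n$. Then $\tau$, $cwm$ and $m/K$ are at most $C\kappa$, and $K\ge1/\kappa$. For small enough $\kappa=\kappa(\eta)<1/4$, the right side of (8) is below $1/2$.

Suppose next that $n\le\kappa/\alpha$. Taking $w_0=w_1=1/(2n)$ in (1) gives $\mathbb E_D\phi\le2n\alpha<1/2$. These two cases cover every $n$ up to $\kappa/2$ times the stated minimum.

*Upper bound.* By (5), $n^*\le C/(c\alpha)$. Theorem 2.4(ii) with $\sigma\le\alpha/8$ gives $n^*\le CK/(\alpha\log K)$.

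For the third term, let $N_{x,t}$ count the units with category $x$ and treatment $t$ among the first $\lfloor n/2\rfloor$, and put $N_x=N_{x,0}+N_{x,1}$. Accept $x$ if $N_x\ge1$ and $\min_tN_{x,t}\ge\eta N_x/2$. Let $R$ be the largest $|Y_i|$ among the remaining units. Output $[-2R,2R]$ if $X$ is accepted, and $\mathbb R$ otherwise.

Markov's inequality for the rarer arm shows that $x$ is accepted with probability at most $2g(x)/\eta$. By independence and (4), the miscoverage is at most $4/(\eta n)$ for every design.

Under overlap $\eta$, Hoeffding's inequality bounds the rejection probability given $N_x$ by $2\exp(-\eta^2N_x/2)$. The output is therefore unbounded with probability at most
$$\sum_x2\mu\{x\}\exp(-n\mu\{x\}/C)\le 2CK/n.$$
Thus a constant multiple of $K+1/\alpha$ units suffices. ∎

**Proof of Corollary 2.1.** The limit 1 follows from Theorem 2.4(iii) and (5).

For the limit $\alpha$, put $J=\lfloor H^{1/\beta}/2\rfloor$. Place $K=J^p$ cubes of side $1/(2J)$ in $[0,1]^p$, at mutual distance at least $1/(2J)\ge H^{-1/\beta}$. Any $[c,1-c]$-valued function that is constant on each cube is $(H,\beta)$-Hölder on their union. It extends to $[0,1]^p$ by the formula $\inf_{x'}\{e(x')+H\|x-x'\|_\infty^\beta\}$, followed by clipping.

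Spreading each category uniformly over its cube therefore embeds $\mathcal D_{\rm cat}(K,c)$ in $\mathcal D_{\rm Hol}(H,c)$ and preserves overlap $\eta$. A procedure can perform this spreading with its seed. Hence $\Pi_n^\eta(\mathcal D_{\rm Hol}(H,c))\le\Pi_n^\eta(\mathcal D_{\rm cat}(K,c))$, and Theorem 2.3(i) applies. ∎
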